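\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\TE}{\textsc{TopoExplore}}
\newcommand{\GE}{\textsc{Go-Explore}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\um}{u_{\max}}
\newcommand{\dm}{\delta_{\min}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{restated}{Theorem 1}

\title{\TE{} Revisited:\\ Fixed-Budget Separation from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An explorer that draws restart states almost uniformly from an archive
returns to any given doorway less often as the archive grows.
\citet{carlson} showed that \TE{}, which rewards the rims of the
archive's holes, avoids this slowdown. When $k$ chambers remain in a
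large explored world, there is a budget within which \TE{} enters all of
them with probability at least $1/2$, while \GE{} does so with
probability exponentially small in $k$. We give a shorter, self-contained
proof. The bound for \TE{} comes from summing one inequality over time,
and the bound for \GE{} from a union bound over entry times. We recover
all three parts of the theorem, with a smaller bound on the expected time
and without the factor $e^k$ in the bound for \GE{}.
\end{abstract}

\section{Introduction}

When rewards are sparse, an agent has to find the rare passages that lead
somewhere new. \GE{} \citep{ecoffet} made this practical on the hardest
Atari games by storing visited states and restarting from them. On a
grid, however, its scores lie within a fixed ratio of one another, so an
archive of $m$ cells gives each doorway only $O(1/m)$ of the restarts.

\TE{} \citep{carlson} adds a bonus to the cells bordering a hole in the
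archive and withdraws it from a cell after a fixed number of attempts.
Its central guarantee is the fixed-budget separation from \GE{},
Theorem~2 of that paper. The original proof is the only one we know. It
sorts the bonus draws into three types, according to whether the chamber
has been entered and whether the cell is a true entrance, and bounds each
type by a different argument. It then applies Wald's identity, for the
second time, and adds a correction for runs in which a hole loses its
bonus before entry.

These steps can be replaced by a single sum. An unfinished run is always
spending either its limited supply of attempts or tries at a door that
has already failed many times, and both are easy to count.

\paragraph{Primary contributions.}
\begin{enumerate}[leftmargin=1.8em,itemsep=1pt]
\item \textbf{One inequality for the expected time.} Inequality
\eqref{eq:key} holds on every history, including those in which the bonus
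has run out. Summing it needs no classification of bonus draws, no
account of how interiors fill, and no stopping-time theorem.
\item \textbf{A direct bound for \GE{}.} Counting the possible entry times
bounds the chance of entering all chambers in $n$ iterations by
$(n\lambda_0)^k$, where $\lambda_0=O(1/m)$. The original route, through a
binomial tail and a factorial estimate, gives $(en\lambda_0)^k$.
\end{enumerate}

\section{Background and Related Work}

\paragraph{Archives and holes.}
The model and the theorem are due to \citet{carlson}. So are the
elementary estimates underneath both proofs: the finite attempt budget,
the upper and lower bounds on selection probabilities, and the geometric
decay of repeated failure at a door. We derive them again. Our
contribution is the way they are combined.

\paragraph{Counting visits.}
Bounding exploration time by the number of visits to insufficiently tried
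states is familiar from $E^3$ \citep{kearns} and R-max \citep{brafman}.
Counting the first pulls of an arm outright and the later ones through a
summable tail is the pattern of the UCB analysis \citep{auer}. We treat
doors in the same way.

\paragraph{Drift and domination.}
Summing a one-step bound on $P(\tau\ge t)$ is how the additive drift
theorem of \citet{he} is proved in \citet[Section~3.1]{lengler}. Binomial
domination of dependent trials is also standard
\citep[Section~8.3]{doerr}. We borrow these ideas, but the proof invokes
none of the cited results.

\section{Method}

\paragraph{Setup.}
A rim cell is \emph{active}, and carries a bonus, for its first $\um$
selections. While any cell is active, active cells receive at least a
fraction $\dm$ of the selection probability. When none is, every archived
cell receives at least $1/H$, where $H$ is proportional to the size of
the world.

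\paragraph{Charging for selections.}
Charge $1/\dm$ for selecting an active cell. Charge $H$ for a \emph{late
try}, meaning a selection, beyond the first $\um$, of the door of an
unentered chamber. Until the last chamber is entered, each iteration
costs at least $1$ in expectation, so the expected total charge bounds
the expected time. Each cell incurs the first charge at most $\um$ times.
The second charge is large, but a door incurs it only after $\um$
consecutive failures.

\begin{theorem}[Fixed-budget separation, informal]
Suppose that $m$ cells are archived and only the interiors of $k$
well-separated chambers are unvisited. The expected time for \TE{} to
enter them all is $O(\um/\dm)$ times the total size of their rims and
interiors. Given twice that many iterations, it succeeds with probability
at least $1/2$, whereas for large $m$ the success probability of \GE{} is
exponentially small in $k$.
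\end{theorem}

Appendix~\ref{app:theory} gives the exact statement and the whole proof.

\section{Conclusion}

The separation needs little from the topology. Holes supply a small set
of cells that contains every door, and the counters limit how long each
of those cells holds a bonus. Once the bonus has a fixed share of the
score, neither the magnitudes of the holes nor the weights within a rim
enter the argument.

\appendix
\section{Theory}
\label{app:theory}

Sections~\ref{app:model} and~\ref{app:rules} recall the setting of
\citet{carlson}. Sections~\ref{app:machinery} and~\ref{app:proof} contain
the proof. Section~\ref{app:scope}, which the proof does not need,
discusses the conventions that the original statement leaves implicit.

\subsection{The model}
\label{app:model}

\paragraph{Grid world.}
The free cells form a finite connected set $F\subset\mathbb Z^2$ of size
$N$, and all other cells are obstacles. Adjacency means $4$-adjacency, and
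distances are measured along paths in $F$. Each of four actions moves the
agent to the corresponding neighbour if that neighbour is free. An
\emph{iteration} selects a cell of the archive $A\subseteq F$, runs from
it a \emph{rollout} of $L\ge1$ fresh independent uniform actions, and
archives the cells visited. Iterations are numbered $t=1,2,\dots$, and
$P_t$ denotes probability conditional on everything before iteration $t$.

\paragraph{Chambers.}
Chamber $i$ is a ring of wall closed by one free cell, its \emph{door}
$d_i$. The free cells inside the ring form its nonempty \emph{interior}
$I_i$. Thus $d_i$ is the unique free cell outside $I_i$ that is adjacent
to $I_i$. The chamber is \emph{entered} once a cell of $I_i$ is archived.
A rollout from $d_i$ visits $I_i$ with probability at least $q_i>0$. The
first action alone shows that $q_i=1/4$ is admissible.

\paragraph{Holes.}
A \emph{hole} is a bounded component of $\mathbb Z^2\setminus A$. These
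are the $H_1$ classes that Carlson computes by flood fill. The \emph{rim}
of a hole is the set of archived cells adjacent to it.

\subsection{The two selection rules}
\label{app:rules}

\paragraph{\GE.}
Each archived cell has a base score in $[s_{\min},s_{\max}]$, with
$s_{\min}>0$. The score may depend on the history and may include a
bounded local term. Selection is proportional to it. With
$H:=s_{\max}N/s_{\min}$, every $c\in A$ therefore satisfies
\begin{equation}
\frac1H\;\le\;P_t(\text{select }c)\;\le\;\frac{s_{\max}}{s_{\min}|A|}.
\label{eq:select}
\end{equation}

\paragraph{\TE{} (model-free).}
Each hole keeps a counter for each of its rim cells. The cell is
\emph{active} for the hole while that counter is below an integer
$\um\ge1$, and a hole with an active cell is \emph{live}. Selecting a cell
increments its counter in every hole for which it is active. Holes are
recomputed after each iteration. The surviving pieces of a hole keep its
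counters, and a newly archived cell starts from zero.

Each live hole distributes a bonus over its active cells, and selection
is proportional to base score plus bonus. Let $\delta_t$ be the fraction
of the total score that is bonus at iteration $t$. Then an active cell is
selected with probability at least $\delta_t$, and \eqref{eq:select}
holds whenever no cell is active.

\subsection{Machinery}
\label{app:machinery}

\paragraph{Setup.}
Consider $k\ge1$ chambers with disjoint walls, whose doors are pairwise
more than $L$ apart. Both methods start from Carlson's late-exploration
event $E_m$. The archive is $F\setminus\bigcup_i I_i$, has $m$ cells and
contains the doors. Each $I_i$ lies in a hole $\gamma_i$, whose initial
rim we call $R_i$. The $\gamma_i$ are the only live holes, and their
counters are zero. Put $C:=\bigcup_i(R_i\cup I_i)$.

\begin{lemma}[Counters]
\label{lem:counters}
Throughout a run of \TE{}:
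\emph{(a)} every active cell lies in $C$ and has been selected fewer than
$\um$ times;
\emph{(b)} the door of an unentered chamber is active if it has been
selected fewer than $\um$ times.
\end{lemma}

\begin{proof}
The archive grows only inside the $\gamma_i$, so every live hole is a
piece of some $\gamma_i$, possibly all of it. A rim cell of a piece lies
in $R_i$ if it was archived at the start, and in an interior otherwise.
It has bordered that piece or a larger predecessor at each of its
selections, so its counter is its number of selections, capped at $\um$.
This gives (a). It also gives (b), since the door of an unentered chamber
borders an unarchived cell of $I_i\subseteq\gamma_i$.
\end{proof}

\subsection{Theorem 1: fixed-budget separation}
\label{app:proof}

Let $n_i$ count the free cells outside $I_i$ within distance $L$ of $d_i$,
let $\bar n:=\max_i n_i$, and put
\[
\beta_i:=|R_i|\,\um+\frac{2}{q_i}+|I_i|\,(1+\um),
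\qquad
\lambda_0:=\frac{s_{\max}\,\bar n}{s_{\min}\,m}.
\]

\begin{restated}[fixed-budget separation, restated]
In the setup above, suppose that $\delta_t\ge\dm>0$ whenever a hole is
live, and that $\um\ge q_i^{-1}\log H$ for every $i$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em,itemsep=1pt]
\item The iteration $\tau$ at which \TE{} enters its last chamber
satisfies
\[
\E\tau\;\le\;\frac{\um}{\dm}\sum_i\bigl(|R_i|+|I_i|\bigr)+\sum_i\frac1{q_i}
\;\le\;\frac1{\dm}\sum_i\beta_i .
\]
\item Given any history, \GE{} enters a specified unentered chamber in
the next iteration with probability at most $\lambda_0$. The number of
chambers it enters in $n$ iterations is stochastically dominated by
$\mathrm{Binomial}(n,\min\{1,k\lambda_0\})$, and equals $k$ with
probability at most $(n\lambda_0)^k$.
\item Within $N^*:=\lceil(2/\dm)\sum_i\beta_i\rceil$ iterations, the
probability of entering all $k$ chambers is at least $1/2$ for \TE{} and
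at most $(N^*\lambda_0)^k$ for \GE{}. The latter is at most $2^{-k}$ when
$m\ge2N^*\bar n\,s_{\max}/s_{\min}$.
\end{enumerate}
\end{restated}

This contains Theorem~2 of \citet{carlson}. That theorem has the same
$\beta_i$ and $N^*$, has an extra factor $e^k$ in (ii) and (iii), and
assumes $\um\ge q_i^{-1}\log(s^{\mathrm{TE}}_{\max}N/s_{\min})$ with
$s^{\mathrm{TE}}_{\max}\ge s_{\max}$.

\begin{proof}
\emph{(i)} Let $B_t$ be the event that iteration $t$ selects an active
cell. Let $D_{i,t}$ be the event that it is a late try at $d_i$: it
selects $d_i$ when chamber $i$ is unentered and $d_i$ has already been
selected at least $\um$ times. On every history,
\begin{equation}
\mathbf 1\{\tau\ge t\}\;\le\;\frac{P_t(B_t)}{\dm}+H\sum_i P_t(D_{i,t}).
\label{eq:key}
\end{equation}
To see this, suppose that chamber $i$ is unentered before iteration $t$.
If some cell is active, then $P_t(B_t)\ge\dm$. If none is, then selecting
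$d_i$ is a late try by Lemma~\ref{lem:counters}(b), and
$P_t(D_{i,t})\ge1/H$ by \eqref{eq:select}.

By Lemma~\ref{lem:counters}(a), at most $\um|C|$ of the events $B_t$
occur. The $(j+1)$-st selection of $d_i$ is a late try only if $j\ge\um$
and the first $j$ rollouts from $d_i$ all missed $I_i$. Each of those
rollouts misses with conditional probability at most $1-q_i$, so
\[
\sum_t P(D_{i,t})\;\le\;\sum_{j\ge\um}(1-q_i)^j
\;\le\;\frac{e^{-q_i\um}}{q_i}\;\le\;\frac1{Hq_i}.
\]
Taking expectations in \eqref{eq:key} and summing over $t\ge1$ gives
$\E\tau\le\um|C|/\dm+\sum_i1/q_i$. Both stated bounds follow, because
$|C|\le\sum_i(|R_i|+|I_i|)$ and $\dm\le1$.

\emph{(ii)} A rollout that first enters chamber $i$ starts outside $I_i$
and visits $d_i$, so it starts at one of at most $\bar n$ cells. By
\eqref{eq:select} and $|A|\ge m$, this has conditional probability at most
$\lambda_0$. No rollout visits two doors, so different chambers have
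different first-entry times. Conditioning in chronological order, any
prescribed $k$-tuple of distinct first-entry times has probability at
most $\lambda_0^k$. There are at most $n^k$ such tuples within $n$
iterations, which gives $(n\lambda_0)^k$.

For the domination, let $X_t$ count the chambers entered in $t$
iterations and put $p:=\min\{1,k\lambda_0\}$. Each iteration raises the
count by at most one, and does so with conditional probability at most
$p$. Hence
\[
P(X_t\ge j)\;\le\;(1-p)\,P(X_{t-1}\ge j)+p\,P(X_{t-1}\ge j-1).
\]
The tails of $\mathrm{Binomial}(t,p)$ obey this recursion with equality,
so induction from $X_0=0$ proves the claim.

\emph{(iii)} By (i) and Markov's inequality,
$P(\tau>N^*)\le\E\tau/N^*\le1/2$. For \GE{}, take $n=N^*$ in (ii).
\end{proof}

\subsection{What is not claimed}
\label{app:scope}

We do not address Carlson's Theorems~1 and~3 or the experiments. Our
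statement spells out four conventions, each of which the original proof
also uses.

\paragraph{The share is bounded only while a hole is live.}
With no live hole, $\delta_t=0$ under any schedule. This can happen before
the last entry, and the second term of \eqref{eq:key} pays for it.

\paragraph{Doors start with unused counters.}
The original pruning estimate grants each door $\um$ attempts, and some
such condition is necessary. Take $k=L=1$ and a door with $r$ attempts
left. All of them miss with probability $(3/4)^r$. After that the door has
no bonus and is selected with probability at most $s_{\max}/(s_{\min}m)$,
so $\E\tau\ge(3/4)^r s_{\min}m/s_{\max}$. For $r=0$ this is linear in
$m$. For $r=\um$ it shows that no constant $\um$ makes $\E\tau$ bounded
in $m$. As in the original, the bound in (i) is free of $m$ apart from the
logarithmic requirement on $\um$.

\paragraph{Only the chambers are live at the start.}
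The original proof assumes this when it equates the initial live
magnitude with the sum over the $k$ chambers. If solid obstacles also have
live holes, add their rims to $C$. The same proof gives
$\E\tau\le\um|C|/\dm+\sum_i1/q_i$.

\paragraph{Counters survive when a hole splits.}
The original proof allows each interior cell at most $\um$ failures in
total, however many holes it borders as the interior fills. Inheritance
of counters is the rule that ensures this. If counters may instead
restart, \eqref{eq:key} still gives
\begin{equation}
\E\tau\;\le\;\frac{K}{\dm}+\sum_i\frac1{q_i},
\qquad K:=\sum_tP(B_t).
\label{eq:general}
\end{equation}

Suppose, for example, that pieces containing no obstacle are treated as
new holes with zero counters. A cell still active after $j\ge\um$
selections then has an unarchived free neighbour. It is therefore a door
or an interior cell, and one of the four actions has never begun a
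rollout from it. This has probability at most $4(3/4)^j$. Summing over $j$
adds at most $16(3/4)^{\um}$ to $K$ for each such cell, which is below $1$
when $\um\ge10$. (The hypothesis on $\um$ implies $\um\ge10$ if $q_i=1/4$
and $H\ge10$.) Then $K\le\um|C|+\sum_i(|I_i|+1)$, and \eqref{eq:general}
again yields $\E\tau\le\dm^{-1}\sum_i\beta_i$.

If pieces containing obstacles restart as well, neither the original
count nor ours applies, and for \TE{} we claim only \eqref{eq:general}.

\section{AI use statement}

This note, including its proofs, was written by Claude (Anthropic). The
proofs have not been machine-checked.

\end{document}
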